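\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\FW}{\operatorname{FWER}}
\newcommand{\Th}{{\boldsymbol\Theta}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\Inull}{\mathcal I_0}

\begin{document}

\title{Finite-Boundary Reduction of Strong Familywise Error under Adaptive Conduct, Arbitrary Coupling and Restricted Margins in Multi-Arm Efficacy--Toxicity Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Running head:} Finite-boundary verification beyond monotone coupling

\begin{abstract}
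A trial that screens $K$ doses on binary efficacy and toxicity must limit the probability of retaining any dose that is ineffective or too toxic. Kojima, Sunami and Takeda showed that the worst case of this familywise error rate occurs at one of $3^K-1$ boundary configurations. Their theorem requires outcome-independent timing, fixed sample sizes, no borrowing between arms, and boundaries that relax when more arms are active. We strengthen it in three ways. First, the same configurations give the exact worst case over all ways of conducting any protocol in which better data never forbid an action. None of the four requirements is needed, and the earlier theorem is a special case. Second, for monotone designs with separate efficacy and toxicity cutoffs, we identify the least favourable within-patient association. This yields the exact worst case under any closed set of restrictions on the marginal rates, a necessary and sufficient condition for a finite reduction, and the smallest possible verification set. In particular, the number $3^K-1$ cannot be lowered. Third, for a fixed two-stage design whose second stage depends arbitrarily on the surviving arms, four states per arm suffice when efficacy and toxicity are nonnegatively associated. Counterexamples show that no finite set suffices with a third stage, with unrestricted association, or for individual outcome-dependent timing rules. For a published three-dose table with error rate 9.30\%, freedom to postpone analyses raises the worst case to 25.2\%, and a change in how arms are counted restores 9.30\%.
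\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized dose-optimization trials compare several doses on efficacy and safety and remove unsuitable doses at interim analyses. The decisions for different doses are often linked. A threshold may depend on how many doses remain, as in \citet{mulier}, or the patients saved by closing one arm may be given to the others. A monitoring committee may also slow, pause or close an arm after seeing its data.

Each such link complicates strong control of the familywise error rate (FWER). The null hypothesis for a dose is the union of an efficacy region and a toxicity region. The probability of wrongly retaining that dose then depends on the joint efficacy--toxicity distribution of every other dose, so verification is a maximization over $3K$ continuous parameters.

The closest earlier result is that of \citet{kojima}, who reduced this maximization exactly to $3^K-1$ configurations built from three extreme arm distributions. They assume fixed per-arm sample sizes, outcome-independent timing, arm-specific statistics and monotonicity in the active count, and they leave other adaptive features open. Their parameter space is either unrestricted or restricted by nondecreasing toxicity. \citet{takeda} bound the mixed-configuration error of a two-cohort enrichment design. For one arm, the role of the efficacy--toxicity association was examined by \citet{bryant} and \citet{chen}, and extremal configurations were identified by \citet{yin}. The idea of maximizing an error rate over all permitted adaptations goes back to \citet{proschan}, and was applied to multi-arm trials with normal outcomes by \citet{graf}. \citet{baas} use Markov decision processes to construct two-arm response-adaptive trials under type I error constraints. We know of no exact finite reduction for the multi-arm union null that covers outcome-dependent conduct, non-monotone coupling or general restrictions on the margins.

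This paper gives a reduction for each of these three settings. Theorem~\ref{thm:adaptive} replaces the design assumptions of \citet{kojima} by the single condition that better data never forbid an action. It is exact for the worst case over all ways of conducting the trial, and it contains their theorem. Theorem~\ref{thm:frontier} determines which restrictions on the margins admit a finite reduction and gives the smallest one. Theorem~\ref{thm:two} treats fixed two-stage designs with arbitrary coupling. The last two results need more than a patient-by-patient improvement of outcomes. Such an improvement cannot compare two distributions with equal margins, and under non-monotone coupling it can lower the error rate.

Section~\ref{sec:methods} sets out the framework, the three reductions and their limits. Section~\ref{sec:abroad} applies them to a three-dose example, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material at the end of the paper.

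\section{Methods}\label{sec:methods}

We begin with a description of a trial that separates what the protocol permits from what the investigators choose to do. We then treat adaptive conduct, restricted parameter spaces and two-stage designs in turn.

\subsection{Trial framework and monitoring rules}\label{sec:framework}

There are $K\ge2$ arms, indexed by $[K]=\{1,\ldots,K\}$. Arm $k$ has a sequence of independent outcomes $(Y_E,Y_T)\in\{0,1\}^2$, revealed in order, with common law $\bpi_k=(\pi_{k00},\pi_{k01},\pi_{k10},\pi_{k11})$, where $\pi_{ket}=\Pbb(Y_E=e,Y_T=t)$. The sequences are independent of each other and of any auxiliary randomization. The margins are $p_{E,k}=\pi_{k10}+\pi_{k11}$ and $p_{T,k}=\pi_{k01}+\pi_{k11}$.

Write $(e,t)\preceq(e',t')$ when $e\le e'$ and $t\ge t'$. We use this order for outcomes, for pairs of cumulative counts and, patient by patient, for data sets. A function is \emph{increasing} if it is nondecreasing in this order. An \emph{upper set} is a set whose indicator is increasing.

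A \emph{protocol} is a finite rooted tree. A node $h$ records what has been done so far, but not the outcomes. It carries per-arm sample sizes, which are zero at the root and nondecreasing along each branch. The data $x$ at $h$ are the corresponding initial segments of the outcome sequences. Each leaf specifies the arms declared promising. Every other node has finitely many actions, and action $a$ is \emph{permitted} when $x$ belongs to a given set $G(h,a)$. Taking $a$ moves the trial to a child $h'$ with a known probability $Q(h'\mid h,a)$, after which the additional outcomes are revealed. A \emph{conduct rule} $\sigma$ selects a permitted action, possibly at random, using everything observed so far.

\begin{assumption}\label{ass:protocol}
At every node that is not a leaf, some action is permitted for each data set, and every $G(h,a)$ is an upper set.
\end{assumption}

This holds when an arm can always be closed and can be continued or declared only if the data are good enough. The cutoffs and sample sizes may depend on $h$ in any way. Allocation and timing may respond to outcomes, because they are choices of the conduct rule. Arms may open late, and early declaration may be permitted. Cutoffs may be applied to counts pooled with nonnegative weights or to isotonic estimates, since these are monotone in every outcome.

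The following narrower class consists of \emph{fixed designs}, which leave no choices open.

\begin{assumption}\label{ass:monotone}
The design has the following properties.
\begin{enumerate}[label=(\roman*)]
\item All arms start active and are analysed at fixed sizes $n_1<\cdots<n_J$. An arm ceases to be active when it fails an analysis or completes the last one. It is declared promising if it passes all $J$ analyses.
\item The schedule, meaning the order of the $KJ$ potential analyses with ties allowed, has a known law and is independent of the outcomes. Analyses of inactive arms are skipped.
\item Arm $k$ passes its $j$th analysis if and only if its cumulative counts $(X_{E,kj},X_{T,kj})$ lie in an upper set $\mathcal R_{kj}(\mathcal A)$. Here $\mathcal A$ is the active set just before that analysis and any analyses tied with it.
\item If $\mathcal A\subseteq\mathcal A'$, then $\mathcal R_{kj}(\mathcal A)\subseteq\mathcal R_{kj}(\mathcal A')$.
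\end{enumerate}
\end{assumption}

This is the class of \citet{kojima}, except that their regions depend on $\mathcal A$ only through its size. We call the design \emph{rectangular} if every region has the form $\{x_E\ge r,\ x_T\le t\}$, possibly empty. All the posterior rules and integer tables in that paper are rectangular.

Each design satisfying Assumption~\ref{ass:monotone} has an \emph{associated protocol}. The schedule is drawn at the root. At each analysis time, an action is a subset of the arms being analysed. The chosen arms pass and the other analysed arms are dropped. The action is permitted if every chosen arm has counts in its region. The empty subset is always permitted and intersections of upper sets are upper sets, so Assumption~\ref{ass:protocol} holds. The design itself is the rule that always takes the largest permitted subset.

\subsection{Strong familywise error and boundary states}

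Fix $\phi_E,\phi_T\in(0,1)$, and let $\mathfrak T_U$ be the set of all configurations $\Th=(\bpi_1,\ldots,\bpi_K)$. The inadmissible arms are
\[
\Inull(\Th)=\{k:\ p_{E,k}\le\phi_E\ \text{or}\ p_{T,k}\ge\phi_T\}.
\]
Let $\FW(\Th,\sigma)$ be the probability that some arm in $\Inull(\Th)$ is declared promising. For a fixed design we write $\FW(\Th)$. A set $\mathcal C\subseteq\mathfrak T$ is a \emph{verification set} for a class of fixed designs on a space $\mathfrak T$ if $\sup_{\mathcal C}\FW=\sup_{\mathfrak T}\FW$ for every design in the class, whatever its sample sizes.

The boundary states of \citet{kojima} are
\[
L_E=(1-\phi_E,0,\phi_E,0),\qquad L_T=(0,0,1-\phi_T,\phi_T),\qquad A=(0,0,1,0).
\]
Their Theorem~1 states that $\mathcal B_U=\{L_E,L_T,A\}^K\setminus\{(A,\ldots,A)\}$ is a verification set for their class on $\mathfrak T_U$.

\subsection{Finite-boundary reduction under adaptive conduct}

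Fix a protocol and $\bg\in\mathcal B_U$. At a leaf $h$, let $V_\bg(h,x)$ equal one if an arm in $\Inull(\bg)$ is declared and zero otherwise. At other nodes define
\begin{equation}\label{eq:recursion}
V_\bg(h,x)=\max_{a:\,x\in G(h,a)}\ \sum_{h'}Q(h'\mid h,a)\,\Ebb_\bg V_\bg(h',x\oplus Y),
\end{equation}
where $x\oplus Y$ appends to $x$ the outcomes revealed on moving to $h'$. Let $v_\bg$ be the value at the root.

\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass:protocol},
\[
\sup_{\Th\in\mathfrak T_U}\ \sup_\sigma\ \FW(\Th,\sigma)=\max_{\bg\in\mathcal B_U}v_\bg .
\]
The supremum is attained at a member of $\mathcal B_U$ by a nonrandomized rule. If the protocol is associated with a design satisfying Assumption~\ref{ass:monotone}, then $\sup_\sigma\FW(\Th,\sigma)=\FW(\Th)$ for every $\Th$, and $v_\bg=\FW(\bg)$.
\end{theorem}

The proof is in Supplementary Section~\ref{s:adaptive}. The last assertion shows that Theorem~1 of \citet{kojima} is a special case. If the sets $G(h,a)$ depend only on cumulative counts, so does $V_\bg$. Under $\bg$ each inadmissible arm has one random count and the other arms have none. With at most $N$ patients per arm, the recursion therefore has at most $(N+1)^{|\Inull(\bg)|}$ data states per node.

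\begin{remark}\label{rem:drift}
The upper bound survives time trends and dependence between patients. Suppose that, conditionally on the whole past, each patient on arm $k$ has efficacy probability at most $\phi_E$ if $g_k=L_E$, and toxicity probability at least $\phi_T$ if $g_k=L_T$. The same proof shows that an arm in $\Inull(\bg)$ is declared with probability at most $v_\bg$.
\end{remark}

The worst case is explicit when timing is completely free. Take the sizes and regions of a design satisfying Assumption~\ref{ass:monotone}. Let the conduct rule enrol any active arm up to its next analysis size, carry out a due analysis at a time of its choosing, and drop any arm. Put
\[
q_k=\max_{L\in\{L_E,L_T\}}\Pbb_L\bigl\{(X_{E,kj},X_{T,kj})\in\mathcal R_{kj}([K])\ \text{for all }j\bigr\}.
\]

\begin{proposition}\label{prop:timing}
Under free timing the following statements hold.
\begin{enumerate}[label=(\alph*)]
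\item If each analysis uses the current active set, the supremum of the FWER over $\Th$ and $\sigma$ is $1-\prod_{k}(1-q_k)$.
\item Suppose instead that a $j$th analysis uses the set of arms that have already passed their $(j-1)$th analysis, whether or not they are still active, and that a first analysis uses $[K]$. Then, for every $\Th$, $\sup_\sigma\FW(\Th,\sigma)$ equals the FWER of the fixed design with simultaneous analyses.
\end{enumerate}
\end{proposition}

The proof is in Supplementary Section~\ref{s:adaptive}.

\subsection{Minimal reduction over restricted parameter spaces}

The three boundary states have efficacy probability one or toxicity probability zero, and clinical knowledge often excludes both. Once they are excluded, the margins no longer determine the joint law, and the association must be maximized over as well. The next lemma does this. Let $\tau_k\in\{0,\ldots,J\}$ be the number of analyses passed by arm $k$, and let $\boldsymbol\tau=(\tau_1,\ldots,\tau_K)$.

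\begin{lemma}\label{lem:association}
Consider a rectangular design satisfying Assumption~\ref{ass:monotone}. Suppose that, for every $k$,
\[
p_{E,k}\le p'_{E,k},\qquad p_{T,k}\ge p'_{T,k},\qquad \pi_{k10}\le\pi'_{k10}.
\]
Then $\Ebb_\Th f(\boldsymbol\tau)\le\Ebb_{\Th'}f(\boldsymbol\tau)$ for every coordinatewise nondecreasing function $f$.
\end{lemma}

The proof is in Supplementary Section~\ref{s:frontier}. At fixed margins, a larger $\pi_{k10}$ means a smaller efficacy--toxicity odds ratio. Thus the FWER, disjunctive and conjunctive power, and expected sample size are all nonincreasing in the odds ratio of every arm. For a single arm this is a concordance inequality of a familiar kind \citep{tchen}. The new point is that it persists when the arms are coupled.

Write $z(\Th)=(p_{E,1},1-p_{T,1},\ldots,p_{E,K},1-p_{T,K})$. The inadmissible arms depend on $\Th$ only through $z$, so we also write $\Inull(z)$. Let $\mathcal M\subseteq[0,1]^{2K}$ be any closed set containing a point with $\Inull(z)\ne\varnothing$. Let $C_1,\ldots,C_K$ be bivariate copulas, and define
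\[
\mathfrak T(\mathcal M,C)=\bigl\{\Th:\ z(\Th)\in\mathcal M,\ \ \pi_{k10}\le C_k(p_{E,k},1-p_{T,k})\ \text{for all }k\bigr\}.
\]
The choice $C_k(u,v)=\min(u,v)$ leaves the association unrestricted, and $C_k(u,v)=uv$ requires it to be nonnegative. For $z\in\mathcal M$, let $\Th^*(z)$ be the configuration with margins $z$ that attains equality in every copula constraint.

Define the \emph{frontier} $\mathcal F$ to be the set of $z\in\mathcal M$ with $\Inull(z)\neq\varnothing$ for which no other $z'\in\mathcal M$ satisfies both $z'\ge z$ coordinatewise and $\Inull(z')\supseteq\Inull(z)$.

\begin{theorem}\label{thm:frontier}
For the class of rectangular designs satisfying Assumption~\ref{ass:monotone}, the following statements hold on $\mathfrak T(\mathcal M,C)$.
\begin{enumerate}[label=(\alph*)]
\item For every design,
\[
\sup_{\Th\in\mathfrak T(\mathcal M,C)}\FW(\Th)=\sup_{z\in\mathcal F}\FW\{\Th^*(z)\}.
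\]
\item If $\mathcal C$ is a verification set, the closure of $z(\mathcal C)$ contains $\mathcal F$. Hence a finite verification set exists if and only if $\mathcal F$ is finite, and its least possible size is then $|\mathcal F|$. This remains true for the subclass of two-stage designs that use only the active count.
\item If $\mathcal M$ is closed under coordinatewise maxima, then $|\mathcal F|\le3^K-1$.
\end{enumerate}
\end{theorem}

The proof is in Supplementary Section~\ref{s:frontier}.

\begin{remark}
Part (c) covers every system of bounds $l_i\le z_i\le u_i$ and $z_i-z_{i'}\le d_{ii'}$. These include plausible ranges for each rate, monotone efficacy or toxicity, and limits on the change between neighbouring doses. For $\mathcal M=[0,1]^{2K}$ the frontier corresponds to $\mathcal B_U$. By part (b), no set of fewer than $3^K-1$ configurations, on the boundary or elsewhere, can replace $\mathcal B_U$ in the theorem of \citet{kojima}. By contrast, the restrictions $p_{E,k}\le p_{T,k}+d$, with $\phi_E-\phi_T<d<1$, give each admissible arm a segment of maximal margins. They therefore admit no finite verification set.
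\end{remark}

\subsection{Two-stage designs with arbitrary coupling}

Reallocating patients to the surviving arms violates Assumption~\ref{ass:monotone}. So does relaxing a multiplicity adjustment when few arms survive. Theorem~\ref{thm:adaptive} bounds the error of such designs, but the bound allows for discretionary closure of arms. We now find the exact error of the fixed design.

\begin{assumption}\label{ass:two}
Arm $k$ has one interim analysis, after $n_k$ patients, and survives if and only if its counts satisfy $x_E\ge r_k$ and $x_T\le t_k$. Given the set $\mathcal S$ of survivors, arm $k\in\mathcal S$ continues to $N_k(\mathcal S)\ge n_k$ patients. It is declared promising if and only if its cumulative counts lie in an upper set $\mathcal R_k(\mathcal S)$. The dependence of $N_k$ and $\mathcal R_k$ on $\mathcal S$ is arbitrary.
\end{assumption}

Let $\mathfrak T_+=\{\Th:\pi_{k00}\pi_{k11}\ge\pi_{k01}\pi_{k10}\text{ for all }k\}$ be the space with unrestricted margins and nonnegative association. The failure of one arm may now help another, so we add the state $D=(0,1,0,0)$, in which every patient has toxicity without efficacy. All four states satisfy the inequality defining $\mathfrak T_+$.

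\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass:two},
\[
\sup_{\Th\in\mathfrak T_+}\FW(\Th)=\max_{\bg\in\{L_E,L_T,A,D\}^K}\FW(\bg).
\]
\end{theorem}

The next result shows that the restrictions to two stages and to nonnegative association cannot be removed, even by adding further states. It also shows why Theorem~\ref{thm:adaptive} maximizes over conduct rules.

\begin{proposition}\label{prop:limits}
Let $K=2$. None of the following classes has a finite verification set.
\begin{enumerate}[label=(\alph*)]
\item Rectangular three-stage designs satisfying Assumption~\ref{ass:monotone} except for (iv), on $\mathfrak T_U$ or on $\mathfrak T_+$.
\item Rectangular designs satisfying Assumption~\ref{ass:monotone} except that the order of analyses is a fixed function of earlier outcomes, on $\mathfrak T_U$ or on $\mathfrak T_+$.
\item Designs satisfying Assumption~\ref{ass:two}, on $\mathfrak T_U$.
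\end{enumerate}
In (a) and (b), for every finite set and every $\eta>0$, some design has FWER below $\eta$ throughout that set and above $1-\eta$ at a point of $\mathfrak T_+$.
\end{proposition}

Both results are proved in Supplementary Section~\ref{s:two}.

\section{ABROAD-informed illustration}\label{sec:abroad}

\citet{kojima} calibrated an active-count-coupled table for a three-dose setting modelled on the ABROAD trial, with $\phi_E=\phi_T=0.20$ and analyses at 25, 35 and 45 patients. They report a strong FWER of 9.30\%. Their largest mixed-configuration error is 9.23\%, attained at $(A,A,L_E)$. We take the doses to be analysed simultaneously, as in their numerical study. The error rates below are derived from these two reported values, without new numerical computation.

Under $(A,A,L_E)$ or $(A,A,L_T)$, the inadmissible arm meets the three-arm boundaries at each of its analyses. Hence $q_k=0.0923$ for all $k$. By Proposition~\ref{prop:timing}(a), the worst case under free timing is
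\[
1-(1-0.0923)^3\approx0.252,
\]
against a nominal level of 0.10. It is attained by postponing the analysis of any arm that would fail, so that this arm continues to be counted. With the counting convention of Proposition~\ref{prop:timing}(b), the same table has worst case 9.30\% over all allocation and timing rules.

To illustrate Theorem~\ref{thm:frontier}, suppose that both rates are nondecreasing in dose, that efficacy is at most 0.60 and rises by at most 0.15 per dose, and that toxicity is at least 0.05. No member of $\mathcal B_U$ satisfies these restrictions. Table~\ref{tab:frontier} gives the largest efficacy profile $e_i$ whose first $i$ doses are ineffective, and the smallest toxicity profile $t_i$ whose last $i$ doses are too toxic. The frontier consists of the nine pairs $(e_i,t_l)$ with $1\le i+l\le3$. With unrestricted association, the exact strong FWER is the largest of the nine error rates obtained by setting $\pi_{k11}=0$ in every arm.

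\begin{table}[ht]
\centering
\caption{Marginal profiles generating the frontier in the restricted three-dose example.}\label{tab:frontier}
\begin{tabular}{ccc}
\toprule
$i$ & Efficacy profile $e_i$ & Toxicity profile $t_i$\\
\midrule
0 & $(0.60,0.60,0.60)$ & $(0.05,0.05,0.05)$\\
1 & $(0.20,0.35,0.50)$ & $(0.05,0.05,0.20)$\\
2 & $(0.20,0.20,0.35)$ & $(0.05,0.20,0.20)$\\
3 & $(0.20,0.20,0.20)$ & $(0.20,0.20,0.20)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The finite-boundary principle holds well beyond monotone coupling. If better data never forbid an action, the same $3^K-1$ configurations determine the worst case over all permitted allocation, timing and closure decisions. For rectangular monotone designs, the frontier of the marginal restrictions is both sufficient and necessary for verification. For two-stage designs with nonnegative association, one extra state accommodates any dependence on the surviving arms.

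The three theorems have different scopes. Theorem~\ref{thm:adaptive} is exact for a protocol together with all its conduct rules. For one particular rule it is in general only an upper bound, and Proposition~\ref{prop:limits} shows that no finite set chosen in advance is exact for all such rules. Theorems~\ref{thm:frontier} and~\ref{thm:two} are exact for individual designs. The necessity statements concern sets that serve a whole class of designs, so a particular design, such as an exchangeable one, may need fewer evaluations.

The recursion \eqref{eq:recursion} can grow exponentially with $K$. We have also assumed that an outcome does not influence its own reporting delay, and that the reference rates are known. Informative delays and hypotheses defined relative to an unknown control rate are not covered.

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

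For an arm law $\bpi$, let $\gamma(\bpi)=L_T$ if $p_T\ge\phi_T$, let $\gamma(\bpi)=L_E$ if $p_T<\phi_T$ and $p_E\le\phi_E$, and let $\gamma(\bpi)=A$ otherwise. Then $\gamma(\bpi)$ is inadmissible exactly when $\bpi$ is. For an increasing function $f$ of one outcome,
\begin{equation}\label{eq:dominance}
\begin{aligned}
\Ebb_\bpi f&\le\Ebb_\bpi f(Y_E,0)\le\Ebb_{L_E}f&&\text{if }p_E\le\phi_E,\\
\Ebb_\bpi f&\le\Ebb_\bpi f(1,Y_T)\le\Ebb_{L_T}f&&\text{if }p_T\ge\phi_T,\\
\Ebb_\bpi f&\le f(1,0)=\Ebb_Af&&\text{always.}
\end{aligned}
\end{equation}
Replacing one patient at a time extends these comparisons to increasing functions of finitely many independent outcomes. They are the comparisons underlying the argument of \citet{kojima}.

\subsection{Adaptive conduct}\label{s:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $W_\bg(h,a,x)$ denote the sum in \eqref{eq:recursion}. We first show that $V_\bg(h,\cdot)$ is increasing, by the usual induction for monotone dynamic programs \citep[Section~4.7]{puterman}. At a leaf it is constant. If it is increasing at every child of $h$, then $W_\bg(h,a,\cdot)$ is increasing for each $a$. When $x\preceq x'$, every action permitted at $x$ is permitted at $x'$. Hence $V_\bg(h,x)\le V_\bg(h,x')$.

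Now fix $\sigma$ and $\Th$. If $\Inull(\Th)$ is empty, the FWER is zero. Otherwise put $g_k=\gamma(\bpi_k)$, so that $\bg\in\mathcal B_U$ and $\Inull(\bg)=\Inull(\Th)$. Condition on the past up to $(h,x)$, on the chosen action $a$ and on the child $h'$. Integrate the new outcomes out of $V_\bg(h',x\oplus Y)$ one at a time, starting with the last. By \eqref{eq:dominance}, replacing the conditional law of an outcome on arm $k$ by $g_k$ cannot decrease the integral. After this replacement the integral is again an increasing function of the earlier outcomes. Averaging over $h'$ shows that the conditional expectation of the next value of $V_\bg$ is at most
\[
W_\bg(h,a,x)\le V_\bg(h,x).
\]
Thus $V_\bg$ is a supermartingale along the trial. The tree is finite and the terminal value is the indicator of a familywise error, so $\FW(\Th,\sigma)\le v_\bg$. Only the conditional inequalities \eqref{eq:dominance} were used, which proves Remark~\ref{rem:drift}.

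If $\Th=\bg$ and $\sigma$ always takes a maximizer in \eqref{eq:recursion}, all these inequalities are equalities. So $\sup_\sigma\FW(\bg,\sigma)=v_\bg$, which proves the displayed identity and attainment.

Finally, consider an associated protocol. Run the fixed design and an arbitrary rule $\sigma$ on the same schedule and outcomes. Suppose that, before some analysis time, the active set under $\sigma$ is contained in that under the design; this holds initially. An arm that passes under $\sigma$ is then also analysed under the design, with the same counts. It passes there by Assumption~\ref{ass:monotone}(iv). An arm completing its last analysis leaves both active sets, so the inclusion persists. By induction, every arm declared under $\sigma$ is declared under the design. The design therefore attains $\sup_\sigma\FW(\Th,\sigma)$ for every $\Th$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:timing}]
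(a) Let $U_k$ be the event in the definition of $q_k$, evaluated on the full outcome sequence of arm $k$. These events are independent upper sets. By Assumption~\ref{ass:monotone}(iv), arm $k$ can be declared only on $U_k$. By \eqref{eq:dominance}, $\Pbb(U_k)\le q_k$ if arm $k$ is inadmissible. This gives the upper bound.

For equality, give each arm a state in $\{L_E,L_T\}$ attaining $q_k$, and take the arms in turn. Advance the current arm through its analyses while its counts lie in $\mathcal R_{kj}([K])$. If they do not, leave that analysis pending and move to the next arm. Drop the remaining arms once one arm has been declared or all have been tried. Until that time the active set is $[K]$. An error therefore occurs exactly on $\bigcup_kU_k$.

(b) Fix the outcomes. Let $\mathcal P_j$ be the set of arms that ever pass their $j$th analysis under $\sigma$, and let $\mathcal P_j^*$ be the corresponding set in the simultaneous design. Put $\mathcal P_0=\mathcal P_0^*=[K]$. Suppose that $\mathcal P_{j-1}\subseteq\mathcal P_{j-1}^*$. An arm $k\in\mathcal P_j$ belongs to $\mathcal P_{j-1}^*$, and its counts lie in $\mathcal R_{kj}(\mathcal P)$ for some $\mathcal P\subseteq\mathcal P_{j-1}$. They therefore lie in $\mathcal R_{kj}(\mathcal P_{j-1}^*)$, so $k\in\mathcal P_j^*$. By induction, $\mathcal P_J\subseteq\mathcal P_J^*$. Equality holds for the rule that passes arms whenever permitted and completes each stage before starting the next.
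\end{proof}

\subsection{Restricted parameter spaces}\label{s:frontier}

\begin{proof}[Proof of Lemma~\ref{lem:association}]
It suffices to change the law of one arm $k$. Condition on the schedule and on the outcome sequences of all other arms. For $j=0,\ldots,J$, define \emph{run $j$} by forcing arm $k$ to pass its first $j$ analyses and, if $j<J$, to fail the next. The other arms follow the design. Let $\Psi(j)$ be the value of $\boldsymbol\tau$ in run $j$. Arm $k$ affects the others only through the active set. Hence $\Psi$ does not involve its outcomes, and in the actual trial $\boldsymbol\tau=\Psi(\tau_k)$.

We claim that $\Psi(j-1)\le\Psi(j)$ coordinatewise. Suppose that, before some analysis time, the active set of run $j-1$ is contained in that of run $j$. Any arm that passes at that time in run $j-1$ also passes in run $j$. For arm $k$ this holds by construction, and for the others it holds by Assumption~\ref{ass:monotone}(iv). The inclusion is thus preserved, and induction proves the claim. Consequently
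\begin{equation}\label{eq:telescoping}
f(\boldsymbol\tau)=f\{\Psi(0)\}+\sum_{j=1}^Jw_j\,\mathbf 1\{\tau_k\ge j\},\qquad
w_j=f\{\Psi(j)\}-f\{\Psi(j-1)\}\ge0 .
\end{equation}

Let $(r_i,t_i)$ be the cutoffs for the $i$th analysis of arm $k$ determined by the active set in run $J$. They do not involve the outcomes of arm $k$. The actual trial agrees with run $J$ until arm $k$ first fails, so
\[
\{\tau_k\ge j\}=\bigcap_{i\le j}\{X_{E,ki}\ge r_i,\ X_{T,ki}\le t_i\}.
\]
Fix the outcomes of all but one patient on arm $k$. As a condition on that patient, this event is impossible, certain, or one of $\{Y_E=1\}$, $\{Y_T=0\}$ and $\{Y_E=1,Y_T=0\}$. Its probability is accordingly $0$, $1$, $p_{E,k}$, $1-p_{T,k}$ or $\pi_{k10}$. None of these decreases when $\bpi_k$ is replaced by $\bpi_k'$. Making this replacement for each patient in turn shows that the conditional probability of $\{\tau_k\ge j\}$ does not decrease. Taking expectations in \eqref{eq:telescoping} completes the proof.
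\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For each $I\subseteq[K]$, the set $\{z:\Inull(z)\supseteq I\}$ is closed.

(a) Let $\Th\in\mathfrak T(\mathcal M,C)$ have $I=\Inull(\Th)\neq\varnothing$. The set
\[
\{z\in\mathcal M:\ z\ge z(\Th),\ \Inull(z)\supseteq I\}
\]
is nonempty and compact. A point $z^*$ of this set with the largest coordinate sum belongs to $\mathcal F$. Copulas are nondecreasing in each argument, so $\Th$ and $\Th'=\Th^*(z^*)$ satisfy the hypotheses of Lemma~\ref{lem:association}. Apply it with $f(\boldsymbol\tau)=\mathbf 1\{\max_{k\in I}\tau_k=J\}$ to obtain
\[
\FW(\Th)=\Ebb_\Th f(\boldsymbol\tau)\le\Ebb_{\Th'}f(\boldsymbol\tau)\le\FW(\Th').
\]
The reverse inequality between the suprema holds because every $\Th^*(z)$ lies in $\mathfrak T(\mathcal M,C)$.

(b) Let $Z\subseteq\mathcal M$ be the closure of $z(\mathcal C)$. Suppose that $z^*\in\mathcal F\setminus Z$, and put $I=\Inull(z^*)$. There is an $\varepsilon>0$ such that every $z\in Z$ satisfies
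\begin{equation}\label{eq:separation}
z_i<z_i^*-2\varepsilon\ \text{ for some }i,\qquad\text{or}\qquad I\not\subseteq\Inull(z).
\end{equation}
Otherwise compactness would give a point $z\in Z$ with $z\ge z^*$ and $\Inull(z)\supseteq I$. The definition of $\mathcal F$ would then force $z=z^*$.

Consider the following design with $n_1=n$ and $n_2=n+1$. The interim analyses are simultaneous. An arm passes if its observed proportions with efficacy and without toxicity are each at least the corresponding coordinate of $z^*$ minus $\varepsilon$. The final analyses take place one at a time, and the first arm in their order is drawn uniformly from $I$. A final region contains all counts if $K$ arms are active and is empty otherwise. This design is rectangular, satisfies Assumption~\ref{ass:monotone} and uses only the active count.

Only the first arm in the final order can be declared, so
\[
\FW(\Th)=\Pbb_\Th(\text{all arms pass the interim analysis})\,\frac{|I\cap\Inull(\Th)|}{|I|}.
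\]
By the inequality of \citet{hoeffding}, a binomial proportion based on $n$ trials deviates from its mean by at least $\varepsilon$ in a given direction with probability at most $\delta_n=e^{-2n\varepsilon^2}$. Hence $\FW\{\Th^*(z^*)\}\ge1-2K\delta_n$. By \eqref{eq:separation}, $\FW\le\max(\delta_n,1-1/|I|)$ throughout $\mathcal C$. For large $n$ the first bound exceeds the second, so $\mathcal C$ is not a verification set. This contradiction proves $\mathcal F\subseteq Z$. If $\mathcal C$ is finite, it follows that $|\mathcal C|\ge|\mathcal F|$. Part (a) supplies a verification set of size $|\mathcal F|$.

(c) For a pattern $c\in\{E,T,A\}^K$ other than $(A,\ldots,A)$, let $\mathcal M_c$ consist of the points of $\mathcal M$ with $p_{E,k}\le\phi_E$ whenever $c_k=E$ and $p_{T,k}\ge\phi_T$ whenever $c_k=T$. This set is compact and closed under coordinatewise maxima. If it is nonempty, choose $z^c\in\mathcal M_c$ with the largest coordinate sum. For $z\in\mathcal M_c$, the maximum of $z$ and $z^c$ lies in $\mathcal M_c$ and so must equal $z^c$. Thus $z^c$ is the greatest element of $\mathcal M_c$.

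Every $z\in\mathcal F$ lies in some $\mathcal M_c$ with $\{k:c_k\ne A\}=\Inull(z)$. Then $z^c\ge z$ and $\Inull(z^c)\supseteq\Inull(z)$, which gives $z=z^c$. There are $3^K-1$ patterns.
\end{proof}

\subsection{Two-stage designs and counterexamples}\label{s:two}

For an arm $k$ in a design satisfying Assumption~\ref{ass:two}, let $B$ be the event that it survives and put $b(\bpi)=\Pbb_\bpi(B)$. By \eqref{eq:dominance}, $b(\bpi)\le b\{\gamma(\bpi)\}$. We also need a comparison conditional on survival. It uses the standard fact that if the ratio of two probability mass functions is nonincreasing, the first law is stochastically no larger than the second \citep{karlin}.

\begin{lemma}\label{lem:conditional}
Let $\bpi$ be inadmissible, with $\pi_{00}\pi_{11}\ge\pi_{01}\pi_{10}$ and $b(\bpi)>0$. Let $F$ be the event that the counts of arm $k$ after $N\ge n_k$ patients lie in an upper set $\mathcal R$. Then $\Pbb_\bpi(F\mid B)\le\Pbb_{\gamma(\bpi)}(F\mid B)$.
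\end{lemma}

\begin{proof}
Suppose that $\gamma(\bpi)=L_E$, and write $p=p_E\le\phi_E$ and $n=n_k$. Let $X$ and $X'$ be the numbers of responses among the first $n$ and the next $N-n$ patients. We claim that, given $B$, $X$ is stochastically no larger under $\bpi$ than under $L_E$. This is trivial if $p=0$, so let $p>0$.

Given $X=x$, the interim toxicity count is a sum of independent $\mathrm{Bin}(x,\pi_{11}/p)$ and $\mathrm{Bin}\{n-x,\pi_{01}/(1-p)\}$ variables. The association condition is equivalent to $\pi_{11}/p\ge\pi_{01}/(1-p)$. Hence the probability $\lambda(x)$ that this count is at most $t_k$ is nonincreasing in $x$. Under $L_E$ the toxicity criterion always holds, since $b(\bpi)>0$ implies $t_k\ge0$. On $\{x\ge r_k\}$ we therefore have
\[
\frac{\Pbb_\bpi(X=x\mid B)}{\Pbb_{L_E}(X=x\mid B)}\ \propto\ \left\{\frac{p(1-\phi_E)}{\phi_E(1-p)}\right\}^{x}\lambda(x).
\]
This ratio is nonincreasing, which proves the claim.

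The variable $X'$ is independent of the interim data and is also stochastically no larger under $\bpi$ than under $L_E$. Since $\mathcal R$ is an upper set,
\begin{align*}
\Pbb_\bpi(F\mid B)&\le\Pbb_\bpi\{(X+X',0)\in\mathcal R\mid B\}\\
&\le\Pbb_{L_E}\{(X+X',0)\in\mathcal R\mid B\}=\Pbb_{L_E}(F\mid B).
\end{align*}
This argument used only $p_E\le\phi_E$ and the association condition. If $\gamma(\bpi)=L_T$, apply it to $(1-Y_T,1-Y_E)$, with $1-\phi_T$ in place of $\phi_E$. This transformation preserves the order $\preceq$, rectangular regions and the association condition, and it maps $L_T$ to the corresponding efficacy boundary state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\Th\in\mathfrak T_+$ and an arm $k$ with law $\bpi$. It suffices to show that replacing $\bpi$ by one of $\gamma(\bpi)$ and $D$ does not decrease the FWER, because the arms can then be treated in turn.

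The outcome sequences of the other arms determine their set of survivors $\mathcal S'$. They also determine the indicator $\xi_0$ that one of those arms is wrongly declared when $\mathcal S=\mathcal S'$, and the corresponding indicator $\xi_1$ when $\mathcal S=\mathcal S'\cup\{k\}$. The triple $(\mathcal S',\xi_0,\xi_1)$ is independent of the outcomes of arm $k$, and its law does not involve $\bpi$.

If $b(\bpi)=0$, then $b(D)=0$, and both laws give FWER equal to $\Ebb\xi_0$. Assume that $b(\bpi)>0$. For inadmissible $\bpi$, let $u(\bpi,\mathcal S')$ be the probability that arm $k$ is declared, given $B$ and given that the other survivors are $\mathcal S'$. For admissible $\bpi$, let $u=0$. Then
\[
\FW=\Ebb\xi_0+b(\bpi)\,w(\bpi),\qquad
w(\bpi)=\Ebb\bigl\{\xi_1-\xi_0+(1-\xi_1)\,u(\bpi,\mathcal S')\bigr\}.
\]
We have $w(\bpi)\le w\{\gamma(\bpi)\}$, by Lemma~\ref{lem:conditional} if $\bpi$ is inadmissible and with equality otherwise.

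The state $D$ always produces the worst outcome, so either $b(D)=0$ or $b$ is identically one. If $b$ is identically one, or if $w(\bpi)\ge0$, replacing $\bpi$ by $\gamma(\bpi)$ does not decrease the product $bw$. In the remaining case $w(\bpi)<0$ and $b(D)=0$, and replacing $\bpi$ by $D$ raises the FWER to $\Ebb\xi_0$. The reverse inequality in the theorem holds because $\{L_E,L_T,A,D\}^K\subseteq\mathfrak T_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Let $\mathcal C$ be a finite set of configurations. For (a) and (b), choose $p\in(0,1)$ and $\varepsilon>0$ with $|p_{E,1}-p|>\varepsilon$ throughout $\mathcal C$. Let $\Th_p=((1-p,0,p,0),L_E)$, which lies in $\mathfrak T_+$.

(a) Use simultaneous analyses at $n$, $2n$ and $3n$ patients. Arm 1 passes the first if its response proportion is at least $p-\varepsilon$, passes the second if that proportion is at least $p+\varepsilon$, and never passes the third. Arm 2 always passes the first analysis. It passes the second exactly when two arms are active, and the third exactly when it alone is active. Thus arm 2 is declared exactly when arm 1 passes its first analysis and fails its second. By the law of large numbers, as $n\to\infty$ the FWER tends to one at $\Th_p$ and to zero at every member of $\mathcal C$.

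(b) Use one analysis per arm, at $n+1$ patients. Arm 1 never passes, and arm 2 passes exactly when both arms are active. Analyse arm 2 first if the response proportion among the first $n$ patients of arm 1 is within $\varepsilon$ of $p$. Otherwise analyse arm 1 first. The limits are the same as in (a).

(c) Choose $\rho$ with $0<\rho<\min(\phi_T,1-\phi_E)$ and $\rho\ne p_{T,1}$ throughout $\mathcal C$. Let all interim and final sizes equal $n$; adding one patient after the interim analysis would not change the limits below. Arm 1 survives when $x_T\le n\rho$, and arm 2 always survives. Put $\mathcal R=\{x_E\ge n\phi_E,\ x_T\le n\phi_T\}$. The final region of arm 1 is $\mathcal R$. That of arm 2 is $\mathcal R$ if $\mathcal S=\{2\}$ and is empty otherwise.

For a fixed inadmissible law, the central limit theorem gives $\limsup_n\Pbb(\text{counts}\in\mathcal R)\le1/2$. At each member of $\mathcal C$, the survival probability of arm 1 tends to zero or one. Only arm 1 can be declared when it survives, and only arm 2 when it does not. Hence $\limsup_n\max_{\mathcal C}\FW\le1/2$.

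Now take $\bpi_1=(1-\phi_E-\rho,\rho,\phi_E,0)$ and $\bpi_2=L_E$, so that both arms are inadmissible. On arm 1, $Y_E$ and $-Y_T$ have covariance $\phi_E\rho$ and hence a correlation $\kappa>0$. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\kappa$. Writing $X_{E,k}$ and $X_{T,k}$ for the counts on arm $k$, the central limit theorem gives
\begin{align*}
\FW&=\Pbb(X_{T,1}>n\rho)\,\Pbb(X_{E,2}\ge n\phi_E)+\Pbb(X_{E,1}\ge n\phi_E,\ X_{T,1}\le n\rho)\\
&\longrightarrow\ \frac14+\Pbb(Z_1\ge0,Z_2\ge0)=\frac12+\frac{\arcsin\kappa}{2\pi}>\frac12 .
\end{align*}
For large $n$, the maximum over $\mathcal C$ is therefore strictly below the supremum over $\mathfrak T_U$.
\end{proof}

\end{document}
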